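# How Far Must a Malicious Agent Deviate to Discover the Adjacency Matrix of a Distributed Gradient Algorithm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lou, Yu and Wang showed that a malicious agent who observes all estimates of the distributed subgradient algorithm can generically discover the adjacency matrix, and hence the other agents' subgradients, by injecting a signal of constant size forever. We determine how far this signal can be reduced. We consider generic instances with smooth strongly convex objectives on $\mathbb R^m$ and stepsizes $(k+\kappa)^{-p}$, where $0<p\le1$ and $\kappa$ is large. Discovery means that only one matrix fits the exact infinite record. If the only smoothness the agent can assume is that gradients are Lipschitz, the critical deviation from the protocol is $k^{-1-2p}$ for $p<1$. For $p=1$ it is $k^{-2-\min\{1,\mu\}}$, where $\mu$ is the least eigenvalue of the mean Hessian at the optimum. No deviation below a small multiple of this rate determines the matrix, while any budget exceeding it by an unbounded factor suffices. For $p=1$ and positive weights, we also find how many Lipschitz derivatives the agent must be able to assume in order to succeed without deviating. The answer is exact for $m=1$. It is $\Theta(n^{1/(m+1)})$ for $n$ agents when $1$ and the Hessian eigenvalues are rationally independent.

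**Keywords:** Privacy preservation, distributed optimization, adjacency matrix discovery, lower bounds.

## 1 Introduction

In distributed optimization, $n$ agents minimize $\sum_i f_i$ by averaging their neighbors' estimates and taking local gradient steps [1]. Anyone who knows the averaging weights and sees the estimates can recover the gradients by subtraction. Yan et al. [2] characterized this leakage in online learning, and El Mrini et al. [3] reconstructed gradients of agents far from the attacker. Both works give the adjacency matrix to the attacker.

Lou, Yu and Wang [4] removed this assumption. Their Theorem 3.5 shows that, under a controllability condition, a malicious agent who sees all estimates discovers the matrix asymptotically. The agent abandons the protocol and transmits alternating blocks of zeros and ones forever, so the network never reaches the optimum. This leaves open whether an honest or nearly honest agent can do the same. If it cannot, secret weights already give the unmodified algorithm some privacy.

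In this paper we answer this question for smooth strongly convex objectives and stepsizes of order $k^{-p}$. Suppose the malicious agent knows that the objectives have Lipschitz $s$-th derivatives, so that $s=1$ is the usual smooth class. We prove the following for generic instances with a small initial stepsize.

- For $s=1$, the critical deviation at time $k$ is of order
$$(\text{stepsize})\times|x_i(k+1)-x_i(k)|^s .$$
The same holds for every $s$ when $p=1/2,1/3,\dots$. Below a small multiple of this size, a different doubly stochastic matrix with different objectives reproduces the entire record. Above it by any unbounded factor, sparse impulses determine the matrix, and the network still converges to the optimum.
- For $p=1$, enough smoothness can make deviation unnecessary. For scalar objectives and positive weights we find the exact threshold. If the mean curvature $\mu$ at the optimum is irrational and $\rho=\max\{\mu,1/\mu\}$, the honest record determines the matrix if and only if
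$$\sum_{j=1}^s\lfloor j/\rho\rfloor\ge n-1 .$$
In dimension $m$, under rational independence, the threshold has order $n^{1/(m+1)}$.

Apart from [4], the closest work is that of Gao, Wang and Nedić [5]. They prove privacy by compensating a change of gradients with a change of hidden parameters, and we use the same principle. Their algorithm is designed with randomized weights and stepsizes that supply the necessary freedom. Here one fixed change of weights must be absorbed by fixed convex functions at infinitely many times. Random stepsizes are also the source of privacy in [6], and in [7], which studies the reconstruction of quadratic objectives from gradient iterates. Estimators of a topology under unknown inputs are given in [8]. We know of no earlier lower bound on the deviation needed for discovery, and no earlier finite smoothness threshold.

Our tools are classical: Poincaré's formal power series solutions, Chung's estimates for recursions [9], and extension arguments in the manner of Whitney [10].

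Section 2 formulates the problem, and Section 3 expands the runs of the algorithm in powers of the stepsize. Section 4 finds the critical deviation, Section 5 treats the honest agent, and Section 6 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 The Algorithm

Let $n\ge3$. Agents $1,\dots,n-1$ are regular and agent $n$ is malicious. Points of $\mathbb R^m$ are rows, with standard basis $u_1,\dots,u_m$. Vectors of $\mathbb R^n$ are columns, with standard basis $e_1,\dots,e_n$, and $'$ on vectors denotes transposition.

Let $x(k)$ be the $n\times m$ matrix whose rows are the estimates $x_i(k)$, and let $g(x)$ have rows $\nabla f_i(x_i)$. A *run* is a solution of
$$x(k+1)=Wx(k)-t_k\,g(x(k))+e_n\eta(k),\qquad t_k=(k+\kappa)^{-1/q}.\tag{1}$$
Here $q=1/p\ge1$ and $\kappa\ge1$ are real. A constant factor in the stepsize can be absorbed into the objectives. The *deviation* $\eta(k)\in\mathbb R^m$ is chosen by agent $n$, and the run is *honest* if $\eta=0$.

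Write $w_i'$ for row $i$ of $W$ and, as in [4], let $W=\begin{pmatrix}A&b\\ *&*\end{pmatrix}$ with $b\in\mathbb R^{n-1}$.

**Assumption 1.** $W$ is doubly stochastic with positive diagonal, and its graph is strongly connected.

**Assumption 2.** Each $f_i$ is $C^\infty$, with $0\prec\ell I\preceq\nabla^2f_i\preceq LI$, and $t_0L\le\min_iw_{ii}$.

Put $\Pi=I-\mathbf 1\mathbf 1'/n$. Assumption 1 gives $\beta:=\|W\Pi\|_2<1$. We choose coordinates so that $\sum_if_i$ is minimized at $0$ and
$$H:=\frac1n\sum_i\nabla^2f_i(0)=\operatorname{diag}(\mu_1,\dots,\mu_m),\qquad\mu_1\le\dots\le\mu_m .$$

If $q=1$, let $\Gamma$ be the set of nonnegative integer combinations of $1,\mu_1,\dots,\mu_m$. If $q>1$, let $\Gamma$ consist of $0$ and the numbers $j+l(q-1)$ with integers $j\ge1$, $l\ge0$. In both cases $\Gamma$ is closed under addition and has finitely many elements below any bound. Its least positive element is $\nu=\min\{1,\mu_1\}$ if $q=1$, and $\nu=1$ if $q>1$.

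**Assumption 3.** If $q=1$, no $\mu_l$ equals $1$ or a sum of two positive elements of $\Gamma$.

This excludes only a null set of matrices $H$. For $m=1$ it says that $\mu_1$ is not an integer. Assumptions 1–3 are in force throughout. For an integer $s\ge1$, define
$$\gamma_s=1+s(q+\nu),\qquad N(s)=\#\{\theta\in\Gamma:\theta<s\nu,\ \theta\notin\nu\mathbb Z\}.\tag{2}$$
We always have $N(1)=0$. If $q\ge2$ is an integer, then $N(s)=0$ for all $s$.

### 2.2 Problem Formulation

Let $C^{s,1}$ be the class of functions with locally Lipschitz $s$-th derivative. Let $\mathcal F_s$ consist of its strongly convex members with globally Lipschitz gradient. The malicious agent sees every $x(k)$ exactly. It knows the stepsizes, its own weights and objective, and that all objectives belong to $\mathcal F_s$.

A pair $(\tilde w,\tilde f)$ *reproduces agent $i$* if
$$x_i(k+1)=\tilde w'x(k)-t_k\nabla\tilde f(x_i(k))\quad\text{for all }k\ge0.\tag{3}$$

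**Definition 2.1.** A run *determines $W$ in $\mathcal F_s$* if, for each $i<n$, every stochastic vector $\tilde w$ and function $\tilde f\in\mathcal F_s$ satisfying (3) have $\tilde w=w_i$.

As in Definition 3.1 of [4], competing matrices need only be row stochastic, although our main lower bound produces doubly stochastic ones. Unlike that definition, ours concerns the single run that the agent observes.

Put $y(k)=\Pi x(k)/t_k$. With $\delta=\tilde w-w_i\in\mathbf 1^\perp$ and $\varphi=\tilde f-f_i$, condition (3) becomes
$$\nabla\varphi(x_i(k))=\delta'y(k)\quad\text{for all }k\ge0.\tag{4}$$

**Definition 2.2.** A run is *nondegenerate* if, for each $i<n$, the points $x_i(k)$ are distinct and nonzero, and $a_i=\lim_k x_i(k)/t_k^\nu$ exists and is nonzero.

We call objectives *generic* if, for fixed $H$, their derivatives at $0$ up to some finite order avoid a proper algebraic subset of the affine space given by $\sum_i\nabla f_i(0)=0$ and $\sum_i\nabla^2f_i(0)=nH$. Generic pairs $(W,f)$ are defined in the same way, with the further constraints $W\mathbf 1=\mathbf 1$ and $\mathbf 1'W=\mathbf 1'$.

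We study two questions.

(i) How small can the deviation be in a run that determines $W$?

(ii) For which $s$ does the honest run determine $W$?

## 3 Asymptotic Expansion of the Runs

We have $t_{k+1}=\sigma(t_k)$ with $\sigma(t)=t(1+t^q)^{-1/q}$. We seek formal series $Z=\sum_{\theta\in\Gamma}Z_\theta t^\theta$ and $Y=\sum_{\theta\in\Gamma}Y_\theta t^\theta$, with $Z_0=0$ and $\mathbf 1'Y=0$, such that $X=\mathbf 1Z+tY$ solves $X\circ\sigma=WX-tg(X)$. Here $g$ stands for its Taylor series. With a bar denoting the mean row, the equations are
$$\frac{Z\circ\sigma-Z}{t}+\bar g(X)=0,\qquad\frac{\sigma(t)}t\,Y\circ\sigma=WY-\Pi g(X).\tag{5}$$

**Lemma 3.1.** *If $q>1$, then (5) has a unique solution. If $q=1$, then for each $c\in\mathbb R^m$ it has a unique solution in which coordinate $l$ of $Z_{\mu_l}$ is $c_l$ for every $l$. Adding $\lambda$ to $c_l$ changes $X$ by $\lambda t^{\mu_l}\mathbf 1u_l$ and terms of exponent at least $\mu_l+\nu$.*

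*For fixed $H$, each coefficient is a polynomial in $c$, finitely many derivatives of the objectives at $0$, and the inverse of $I-W$ on $\mathbf 1^\perp$.*

*Proof.* Compare coefficients in increasing order. Exponent $0$ gives $(I-W)Y_0=-g(0)$. At exponent $\theta>0$, the first equation expresses $Z_\theta H$ (if $q>1$) or $Z_\theta(H-\theta I)$ (if $q=1$) through earlier coefficients. The second then determines $(I-W)Y_\theta$.

Let $q=1$. The earlier coefficients that enter the equation for $Z_\theta$ have exponent at most $\theta-\nu$. None enters unless $\theta$ is $1$ or a sum of two positive elements of $\Gamma$. By Assumption 3, the equation at $\theta=\mu_l$ is therefore $Z_\theta(H-\theta I)=0$, and $c$ parametrizes the solutions. All the assertions follow. $\square$

When $q>1$ we ignore $c$. Let $\Delta$ denote the forward difference in $k$.

**Lemma 3.2.** *Let $\gamma>2$, with $\gamma-1$ not an eigenvalue of $H$ if $q=1$, and let $|\eta(k)|\le t_k^\gamma$. Then there is $c$ such that*
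$$x(k)=P(t_k)+O(t_k^{\gamma-1}),\quad y(k)=Q(t_k)+O(t_k^{\gamma-1}),\quad\Delta x(k)=\Delta P(t_k)+O(t_k^\gamma).\tag{6}$$
*Here $\hat Z,Q$ are the truncations of $Z,Y$ to exponents at most $\gamma$, and $P=\mathbf 1\hat Z+tQ$. The vector $c$ and the implied constants are bounded uniformly over such $\eta$ and over bounded sets of initial states.*

*Proof.* We use two elementary facts about recursions.

(R1) If $|r(k+1)|\le\beta|r(k)|+O(t_k^\theta)$, then $r(k)=O(t_k^\theta)$.

(R2) Let $r(k+1)=(1-\mu t_k)r(k)+O(t_k^{1+\theta})$ with $0<\mu\le L$. If $q>1$ or $\theta<\mu$, then $r(k)=O(t_k^\theta)$, because a large multiple of $t_k^\theta$ is eventually a supersolution. If $q=1$ and $\theta>\mu$, divide by the homogeneous solution $\pi_k=t_k^\mu(1+O(t_k))$ and sum. This gives $r(k)=\lambda\pi_k+O(t_k^\theta)$ for a constant $\lambda$.

By Assumption 2, the map $x\mapsto Wx-t_kg(x)$ has Lipschitz constant at most $1-\ell t_k$ in the norm $\max_i|x_i|$. Hence the run is bounded, and (R1) gives $\Pi x(k)=O(t_k)$. It follows that $|\bar x(k+1)|\le(1-\ell t_k)|\bar x(k)|+O(t_k^2)$. Thus $x(k)=O(t_k^\omega)$ with $\omega=\frac12\min\{1,\ell\}\le\nu$.

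For any $c$, Taylor's theorem shows that $P(t_k)$ satisfies the honest recursion up to $O(t_k^\gamma)$. So $d(k)=x(k)-P(t_k)$ satisfies
$$d(k+1)=Wd(k)-t_kG_kd(k)+O(t_k^\gamma),$$
where $G_k$ multiplies row $i$ by $\nabla^2f_i(0)+O(t_k^\omega)$.

Suppose that $d=O(t_k^\theta)$ with $\theta<\gamma-1$. This holds for $c=0$ and $\theta=\omega$. By (R1), $\Pi d=O(t_k^{1+\theta})$. Hence, for $\theta<\theta_1\le\min\{\theta+\omega,\gamma-1\}$,
$$\bar d(k+1)=\bar d(k)(I-t_kH)+O(t_k^{1+\theta_1}).$$
If $q>1$, then (R2) gives $d=O(t_k^{\theta_1})$.

If $q=1$, choose $\theta_1$ different from every $\mu_l$. By (R2), coordinate $l$ of $\bar d$ is $O(t_k^{\theta_1})$, except for a possible term $\lambda_lt_k^{\mu_l}$ when $\theta\le\mu_l<\theta_1$. A term with $\mu_l<\theta$ is excluded by $d=O(t_k^\theta)$. Replace $c_l$ by $c_l+\lambda_l$. Since $\mu_l+\nu\ge\theta_1$, Lemma 3.1 shows that the new $d$ is $O(t_k^{\theta_1})$.

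Finitely many such steps give $d=O(t_k^{\gamma-1})$. Then $\Pi d=O(t_k^\gamma)$ by (R1), and $\Delta d=(W-I)\Pi d+O(t_k^\gamma)=O(t_k^\gamma)$. Every estimate used is uniform as claimed. $\square$

If also $\gamma>q+\nu$, then (6) gives, with the same uniformity,
$$x_i(k)=t_k^\nu(a_i+o(1)),\qquad\Delta x_i(k)=-\tfrac\nu q\,t_k^{q+\nu}(a_i+o(1)),\tag{7}$$
where $a_i$ is row $i$ of $X_\nu$. By Assumption 3, every $\gamma_s$ is an admissible value of $\gamma$ in (6) and (7).

For an honest run with $q=1$, we may take $\gamma$ arbitrarily large. Once $\gamma>1+\mu_m$, Lemma 3.1 shows that $c$ is unique, and this $c$ serves for every $\gamma$. Uniqueness and the uniform estimates make it a continuous function of $x(0)$.

The next lemma shows that nondegeneracy is stable and typical.

**Lemma 3.3.** *(a) If the honest run is nondegenerate, there is $\varepsilon\in(0,1]$ such that every run from the same initial state with $|\eta(k)|\le\varepsilon t_k^{\gamma_1}$ is nondegenerate.*

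*(b) Suppose that $W$ is invertible and*
$$t_0L<\min\{\|W^{-1}\|_2^{-1},\ (1-\beta)/4\}.\tag{8}$$
*If $q=1$, then for almost every $x(0)$ the parameter $c$ of the honest run avoids any prescribed proper algebraic subset of $\mathbb R^m$. For every $q$ and generic objectives, the honest run is nondegenerate for almost every $x(0)$.*

*Proof.* (a) Each $x(k)$ is continuous in $\eta$, and (7) is uniform. So $a_i$ tends uniformly to its honest value $a_i^0$ as $\varepsilon\to0$. There is therefore a time $K$, independent of small $\varepsilon$, from which $\langle a_i^0,x_i(k)\rangle$ is positive and strictly decreasing.

Let $d_0>0$ be the least honest value of $|x_i(k)|$ for $k\le K$. Choose $K_1>K$ such that $|x_i(k)|<d_0/2$ for $k\ge K_1$ in all these runs. For small $\varepsilon$, the points up to time $K_1$ remain distinct and nonzero, and those up to time $K$ have norm above $d_0/2$. This covers every pair of times.

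(b) Let $q=1$. Consider two honest runs whose initial states lie in a bounded set and differ by $\mathbf 1h$. Let $d$ be their difference and $d_\parallel=d-\Pi d$. If $|\Pi d(k)|\le|d_\parallel(k)|$ in the Frobenius norm, then
$$|d_\parallel(k+1)|\ge(1-2Lt_k)|d_\parallel(k)|,\qquad|\Pi d(k+1)|\le(\beta+2Lt_k)|d_\parallel(k)|.$$
By (8), the hypothesis persists for all $k$. Combining this with (6) gives, for every large $M$,
$$|h|\,t_k^{2L}\le C|d(k)|\le C_M\big(|c-\tilde c|+t_k^M\big).$$
Optimizing over $k$, we get $|h|\le C_M|c-\tilde c|^{1-2L/M}$ with a new constant.

A proper algebraic set has Hausdorff dimension at most $m-1$. Its preimage in a bounded part of a slice $\{x(0)+\mathbf 1h\}$ thus has dimension at most $(m-1)/(1-2L/M)$, which is less than $m$ for large $M$. Fubini's theorem proves the first assertion.

For any $q$, the Jacobian of an honest step is invertible by (8). It is also a strict contraction in the norm $\max_i|x_i|$. Hence $x(k)$ and $x(k_1)-x(k)$, for $k_1>k$, are local diffeomorphisms as functions of $x(0)$. Each of their rows therefore vanishes only on a null set.

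It remains to check that $a_i\ne0$. If $\nu<1$, the first coordinate of $a_i$ is $c_1$, which is nonzero almost everywhere. If $\nu=1$, then $a_i=Z_1+e_i'Y_0$ is a polynomial in the gradients and Hessians at $0$. It is not identically zero: when all Hessians equal $H$ we have $Z_1=0$, and $Y_0$ is arbitrary subject to $\mathbf 1'Y_0=0$. $\square$

## 4 The Critical Size of the Deviation

### 4.1 A Lower Bound

We first describe exactly which changes of weights can be hidden. For $i<n$, define the linear space
$$V_i^s=\{\delta\in\mathbf 1^\perp:\ \delta'Y-\nabla\psi(X_i)\text{ has no term of exponent below }s\nu\text{ for some polynomial }\psi\}.$$

**Lemma 4.1.** *Consider a run satisfying (6) with $\gamma=\gamma_s$, and let $\delta\in\mathbf 1^\perp$. If (4) has a solution $\varphi\in C^{s,1}$, then $\delta\in V_i^s$. Conversely, if the run is nondegenerate and $\delta\in V_i^s$, then (4) has a compactly supported solution in $C^{s,1}$.*

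*Proof.* (Necessity.) Let $\psi$ be the Taylor polynomial of $\varphi$ at $0$ of degree $s$. By (4) and (6),
$$\delta'Q(t_k)-\nabla\psi(P_i(t_k))=O(t_k^{s\nu}).$$
The left side is a finite sum of powers of $t_k$, so it has no exponent below $s\nu$. Truncation does not affect these exponents.

(Sufficiency.) We first fit the curve $P_i(t)$ and then correct the fit at the iterates.

Take $\psi$ from the definition of $V_i^s$. Then $R(t)=\delta'Q(t)-\nabla\psi(P_i(t))$ is a finite sum of powers with exponents at least $s\nu$. Let $u=a_i/|a_i|$. The function $r(t)=\langle u,P_i(t)\rangle=|a_i|t^\nu+\cdots$ has a smooth inverse $t(r)$ for small $r>0$. Put $\zeta(r)=P_i(t(r))$ and $S(r)=R(t(r))$.

The operator $r\frac d{dr}$ equals $t\frac d{dt}$ times a function that is bounded together with all its $t\frac d{dt}$-derivatives. Consequently, for all $j\ge0$,
$$\zeta^{(j)}(r)=O(r^{1-j}),\qquad S^{(j)}(r)=O(r^{s-j}).$$

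Let $\chi$ be a product of two cutoffs. The first is homogeneous of degree $0$, is smooth away from $0$, equals $1$ near the direction $u$, and is supported in $\{\langle u,x\rangle\ge|x|/2\}$. The second is smooth, equals $1$ near $0$, and is supported in a small ball. With $r=\langle u,x\rangle$, define
$$\varphi_1(x)=\chi(x)\Big[\int_0^r\langle S(\tau),\zeta^{(1)}(\tau)\rangle\,d\tau+\langle S(r),x-\zeta(r)\rangle\Big].$$
Its $j$-th derivatives are $O(|x|^{s+1-j})$, so its extension by zero is in $C^{s,1}$. The gradient of the bracket is $S(r)+\langle S^{(1)}(r),x-\zeta(r)\rangle u$, which equals $S(r)$ at $x=\zeta(r)$.

Let $\varphi_0$ be $\varphi_1$ plus a compactly supported smooth function that equals $\psi$ near $0$. Then $\nabla\varphi_0(P_i(t))=\delta'Q(t)$ for small $t$. Put $h_k=t_k^{q+\nu}$. Since $\nabla\varphi_0$ is Lipschitz, (6) gives
$$\varrho_k:=\delta'y(k)-\nabla\varphi_0(x_i(k))=O(t_k^{\gamma_s-1})=O(h_k^s).$$

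By (7), $\langle u,x_i(k)\rangle$ eventually decreases with gaps comparable to $h_k$. The finitely many earlier iterates are isolated, by nondegeneracy. So the balls of radius $\lambda h_k$ around the points $x_i(k)$ are disjoint for small $\lambda>0$. Let $\chi_0$ be smooth, supported in the unit ball and equal to $1$ near $0$, and set
$$\varphi(x)=\varphi_0(x)+\sum_{k\ge0}\langle\varrho_k,x-x_i(k)\rangle\,\chi_0\Big(\frac{x-x_i(k)}{\lambda h_k}\Big).$$
The $j$-th derivatives of the $k$-th summand are $O(h_k^{s+1-j})$, and the supports are disjoint. The series therefore converges in $C^s$, and its partial sums have uniformly bounded derivatives of order $s+1$. Thus $\varphi\in C^{s,1}$, and it satisfies (4). $\square$

**Theorem 4.1 (Lower bound).** *Suppose the honest run is nondegenerate. There is $\varepsilon>0$ such that no run from the same initial state with $|\eta(k)|\le\varepsilon t_k^{\gamma_s}$ determines $W$ in $\mathcal F_s$, provided that*

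*(a) $N(s)=0$, as is always the case for $s=1$; or*

*(b) $mN(s)\le n-2$, and $w_i$ is entrywise positive for some $i<n$.*

*In case (a), the competing matrix can be chosen to satisfy Assumption 1 and to have the same last row and column as $W$.*

*Proof.* Take $\varepsilon$ from Lemma 3.3(a), so that the run is nondegenerate. The space of $\mathbb R^m$-valued series with exponents in $\Gamma\cap[0,s\nu)$ has dimension $m(s+N(s))$.

Let $u=a_i/|a_i|$. For $0\le j<s$ and $h\in\mathbb R^m$, the polynomial $\psi(x)=\langle h,x\rangle\langle u,x\rangle^j$ gives
$$\nabla\psi(X_i)=|a_i|^j\big(h+j\langle h,u\rangle u\big)t^{j\nu}+\text{higher terms}.$$
The map $h\mapsto h+j\langle h,u\rangle u$ is invertible, so the truncated series $\nabla\psi(X_i)$ span at least $ms$ dimensions. Hence
$$\dim V_i^s\ge n-1-mN(s).\tag{9}$$

Apply Lemma 4.1 to a basis of $V_i^s$ and extend linearly to obtain $\delta\mapsto\varphi_\delta$. The Lipschitz constant of $\nabla\varphi_\delta$ is $O(|\delta|)$. So for small $\delta\in V_i^s$ we have $f_i+\varphi_\delta\in\mathcal F_s$, and $(w_i+\delta,f_i+\varphi_\delta)$ reproduces agent $i$.

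In case (b), take any small nonzero $\delta\in V_i^s$. In case (a), $V_i^s=\mathbf 1^\perp$ for every $i<n$, and we take $\tilde W=W-\lambda(e_1-e_2)(e_1-e_2)'$ with small $\lambda>0$. $\square$

**Remark 4.1.** The gradients are hidden as well. Letting $k\to\infty$ in (4) gives $\nabla\varphi_\delta(0)=\delta'Y_0$, where $(I-W)Y_0=-g(0)$. So if $N(s)=0$ and $w_i$ is positive, the values of agent $i$'s gradient at the optimum that fit the record contain a neighborhood of the true value in $\operatorname{span}\{\nabla f_j(0)\}_j$.

**Remark 4.2.** Theorem 4.1 covers adaptively chosen deviations. A deterministic attacker sees the same record in both instances, acts identically, and is wrong in at least one. Since the runs are bounded, all objectives can be modified outside a ball to be convex with bounded subgradients. The bound therefore also applies in the model of [4, Theorem 3.5].

### 4.2 A Matching Attack

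We now use the controllability condition of [4].

**Theorem 4.2 (Attack).** *Suppose $\operatorname{rank}(b,Ab,\dots,A^{n-2}b)=n-1$. Let $B_k\ge0$ satisfy $\sup_kB_k/t_k^{\gamma_s}=\infty$. There is a deviation with $|\eta(k)|\le B_k$, depending only on $(B_k)$, $s$, $\nu$ and the stepsizes, whose run determines $W$ in $\mathcal F_s$ and satisfies $x(k)=O(t_k^\nu)$.*

*Proof.* Choose positive times $K_j$ with $K_{j+1}\ge3K_j$ along which $B_k/t_k^{\gamma_s}\to\infty$. Put
$$\eta(K_j)=\eta_ju_1,\qquad\eta_j=\min\{B_{K_j},\,t_{K_j}^{\gamma_s-\nu/2}\},$$
and $\eta(k)=0$ at all other times. Then $\eta_j/t_{K_j}^{\gamma_s}\to\infty$. Since $\gamma_s-\nu/2>\max\{2,q+\nu\}$, estimates (6) and (7) apply with a slightly smaller $\gamma$. In particular $x(k)=O(t_k^\nu)$.

Fix $j$ and write $K=K_j$. Let $x^0$ agree with $x$ up to time $K$ and continue honestly, and let $y^0=\Pi x^0/t_k$. Estimates (6) and (7) also apply to $x^0$. All constants below are independent of $j$.

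*Step 1: high differences of $x^0$ are small.* If $\Delta^lz(k)=O(t_k^l)$ for $0\le l\le r$ and $F$ is smooth, then $\Delta^rF(z(k))=O(t_k^r)$. Indeed, the Newton polynomial $z_*$ through $z(k),\dots,z(k+r)$ has $l$-th derivative $O(t_k^l)$, and the difference is an average of $(F\circ z_*)^{(r)}$.

Put $k_r=(1-2^{-r-1})K$. We claim that $\Delta^lx^0=O(t_k^l)$ for $l\le r$ and $k\ge k_r$. This is clear for $r=0$. Assume it for $r$. Since $\Delta^lt_k=O(t_k^{1+l})$, the product rule gives $\Delta^r(t_kg(x^0))=O(t_k^{r+1})$. The run $x^0$ is honest from time $K/2$ on, so for $k\ge k_r$,
$$|\Delta^r\Pi x^0(k+1)|\le\beta|\Delta^r\Pi x^0(k)|+O(t_k^{r+1}).$$
For $k\ge k_{r+1}$ the elapsed time is proportional to $k$. Hence $\Delta^r\Pi x^0=O(t_k^{r+1})$ there, and
$$\Delta^{r+1}x^0=(W-I)\Delta^r\Pi x^0-\Delta^r(t_kg(x^0))=O(t_k^{r+1}).$$
This proves the claim. Since $\Delta^l(1/t_k)=O(t_k^{l-1})$, we also get $\Delta^ry^0=O(t_k^r)$ for $k\ge k_{r+1}$.

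*Step 2: differencing isolates the impulse.* Suppose $\delta\in\mathbf 1^\perp$ and $\varphi\in C^{s,1}$ satisfy (4). Fix an integer $r\ge\gamma_s$, put $t=t_K$, and consider the window $|k-K|\le r+n$.

Define $\lambda_l=\delta'W^{l-1}e_n$ for $l\ge1$, and $\lambda_l=0$ for $l\le0$. In the window, (1) gives $x-x^0=O(\eta_j)$ and
$$\delta'y(k)=\delta'y^0(k)+\frac{\eta_j}t\lambda_{k-K}\,u_1+O(\eta_j).$$
Let $\psi$ be the Taylor polynomial of $\varphi$ at $x_i(K)$ of degree $s$. Its coefficients are bounded, and (7) gives
$$\nabla\varphi(x_i(k))=\nabla\psi(x_i^0(k))+O(t^{s(q+\nu)})+O(\eta_j).$$
Equate these expressions and apply $\Delta^r$. By Step 1,
$$\frac{\eta_j}t\,\Delta^r\lambda_l=O(t^r+t^{\gamma_s-1}+\eta_j),\qquad1-r\le l\le n-r .$$
Divide by $\eta_j/t$ and let $j\to\infty$. Then $\Delta^r\lambda_l=0$ in this range, so successively $\lambda_1=\dots=\lambda_n=0$.

By the Cayley–Hamilton theorem, $\delta'W^le_n=0$ for all $l\ge0$. In particular $\delta'=(\hat\delta',0)$. Induction gives $\delta'W^l=(\hat\delta'A^l,0)$ and $\hat\delta'A^lb=0$ for all $l$. The rank condition forces $\delta=0$. $\square$

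The two theorems together answer question (i).

**Corollary 4.1.** *Assume the rank condition, a nondegenerate honest run, and (a) or (b) of Theorem 4.1. For any sequence $B_k\ge0$, the following are equivalent.*

1. *For every $\varepsilon>0$, some run from the given initial state with $|\eta(k)|\le\varepsilon B_k$ determines $W$ in $\mathcal F_s$.*
2. $\sup_k k^{\,p+s(1+p\nu)}B_k=\infty$.

The rank condition is generic, since it holds for the lazy directed cycle. Nondegeneracy is generic by Lemma 3.3(b). Taking $s=1$ gives the rates stated in the abstract.

## 5 Adjacency Matrix Discovery without Deviation

For $q=1$, the number $N(s)$ typically grows with $s$, and (9) eventually becomes vacuous. We show that the honest record then does reveal the matrix.

**Theorem 5.1.** *Let $q=1$ and fix $H$ and $s$. Suppose that either*

*(i) $m=1$ and $N(s)\ge n-1$; or*

*(ii) $1,\mu_1,\dots,\mu_m$ are linearly independent over $\mathbb Q$, and $s\nu>(D-1)\max\{1,\mu_m\}$ for an integer $D\ge2$ with $\binom{D+m-1}{m+1}\ge n-1$.*

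*Then, for generic $(W,f)$ satisfying (8) and almost every $x(0)$, the honest run determines $W$ in $\mathcal F_s$.*

*Proof.* By Lemma 4.1 it suffices to show that $V_i^s=\{0\}$. By symmetry we take $i=1$.

*Step 1: reduction to one example.* We define a finite-dimensional space $T$ of truncated $\mathbb R^m$-valued series. In case (i), put $D=s$ and discard the exponents that are at least $s\nu$. In case (ii), discard the exponents that are sums of at least $D$ of the generators $1,\mu_1,\dots,\mu_m$, with repetition allowed. In both cases every remaining exponent is below $s\nu$.

Let $\mathcal P$ be the space of polynomials of degree at most $D$ without constant term. Gradients of higher-degree monomials, evaluated at $X_1$, vanish in $T$. Hence $V_1^s=\{0\}$ whenever the map
$$\Lambda:\mathbf 1^\perp\times\mathcal P\to T,\qquad\Lambda(\delta,\psi)=\delta'Y-\nabla\psi(X_1),$$
is injective.

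By Lemma 3.1, the minors of $\Lambda$ are rational in $W$ and polynomial in $c$ and the derivatives of the objectives. If a minor of full column size is nonzero at one point, it is a nonzero polynomial in $c$ for generic $(W,f)$. Lemma 3.3(b) then completes the proof. We thus need only one example. Its matrix need not be nonnegative, since the formal solution requires only $W\mathbf 1=\mathbf 1$, $\mathbf 1'W=\mathbf 1'$ and invertibility of $I-W$ on $\mathbf 1^\perp$.

*Step 2: the example.* Put $v=e_1-e_2$. The vectors $\delta_2=v/2$ and $\delta_j=e_j-(e_1+e_2)/2$, for $3\le j\le n$, form a basis of $\mathbf 1^\perp$. Define $W$ by
$$\mathbf 1'W=\mathbf 1',\qquad\delta_2'W=0,\qquad\delta_j'W=\lambda_j\delta_j'\quad(j\ge3),$$
with $\lambda_j\ne1$ to be chosen. Then $W\mathbf 1=\mathbf 1$ and $Wv=0$. Take $c=(1,\dots,1)$ and
$$f_j(x)=\tfrac12xHx'+v_j\langle u_1,x\rangle+\varepsilon\big(\psi_j(x)-\psi_*(x)\big).$$
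Here $\psi_1=\psi_2=0$, the other $\psi_j\in\mathcal P$ are to be chosen, and $\psi_*$ is the part of $\frac1n\sum_j\psi_j$ of degree at most $2$. The constraints on the gradients and Hessians at $0$ hold for every $\varepsilon$.

Define $\mathcal DF=(1+t)^{-1}F\circ\sigma-F+tFH$. Then
$$\mathcal D(t^\theta u_l)=\big[(\mu_l-1-\theta)t+O(t^2)\big]t^\theta u_l,\tag{10}$$
where the bracket is an ordinary power series. Its leading coefficient is nonzero for $\theta\in\Gamma$, by Assumption 3. The operator $\mathcal D$ is nilpotent on $T$.

At $\varepsilon=0$, the solution of (5) is $X=\mathbf 1z-tvF_0$. Here $z_l$ is $t^{\mu_l}$ times a power series in $t$ with constant term $1$, and
$$F_0=(1+\mathcal D)^{-1}u_1=\big(1-(\mu_1-1)t+\cdots\big)u_1$$
has only integer exponents. In particular, $X_1$ equals $\xi:=z-tF_0$, and $X_j=z$ for $j\ge3$.

For general $\varepsilon$, the second equation of (5) reads
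$$(I-W)Y+\mathcal DY=-vu_1-\varepsilon\,\Pi\big(\nabla\psi_j(X_j)-\nabla\psi_*(X_j)\big)_{j=1}^n .$$
The map $\nabla\psi_*$ is affine, and $\delta_j'\mathbf 1=\delta_j'v=0$ for $j\ge3$. Therefore, in $T$,
$$\delta_2'Y=-F_0+O(\varepsilon),\qquad\delta_j'Y=-\varepsilon F_j+O(\varepsilon^2),\qquad F_j=(1-\lambda_j+\mathcal D)^{-1}\nabla\psi_j(z).$$
Expanding the inverse in powers of $(1-\lambda_j)^{-1}$ shows that the possible vectors $F_j$ span
$$\mathcal S=\operatorname{span}\{\mathcal D^r\nabla\psi(z):r\ge0,\ \psi\in\mathcal P\}\subset T .$$

Let $E=\{\nabla\psi(\xi):\psi\in\mathcal P\}\subset T$. We will verify that
$$\dim E=\dim\mathcal P,\qquad F_0\notin E,\qquad\dim\mathcal S\ge\dim\mathcal P+n-1.\tag{11}$$
Given (11), we can choose $F_3,\dots,F_n$ one at a time to be independent modulo $E+\mathbb RF_0$. Divide the columns of $\Lambda$ belonging to $\delta_3,\dots,\delta_n$ by $\varepsilon$. All columns then have independent limits as $\varepsilon\to0$, so $\Lambda$ is injective for small $\varepsilon\ne0$.

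*Step 3: proof of (11) in case (i).* Write $\mu=\mu_1$. The series $\xi^j$ has leading exponent $j\nu$, so $\dim E=s$. By (10), $\mathcal D^rz^j$ has leading exponent $r+j\mu$. Hence $\mathcal S=T$, which has dimension $s+N(s)\ge s+n-1$.

Since $N(s)>0$, the number $\max\{1,\mu\}$ is below $s\nu$ and is not a multiple of $\nu$. If $\mu<1$, then $F_0-1$ has leading exponent $1\notin\nu\mathbb Z$, so $F_0\notin E$. If $\mu>1$, suppose that $F_0=\sum_jh_j\xi^j$ in $T$. Comparing coefficients of $t$ gives $h_1=\mu-1$. Comparing coefficients of $t^\mu$ gives $h_1=0$, a contradiction.

*Step 4: proof of (11) in case (ii).* By rational independence, $T$ can be identified with the $\mathbb R^m$-valued polynomials of degree below $D$ in independent variables $t,z_1,\dots,z_m$. Setting $t=0$ sends $\nabla\psi(\xi)$ to $\nabla\psi(z)$, so $\dim E=\dim\mathcal P$. The same substitution shows that $F_0=\nabla\psi(\xi)$ would force $\nabla\psi\equiv u_1$. This contradicts the nonzero coefficient of $t$ in $F_0$.

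Let $\psi$ be the monomial with multi-index $\alpha\ne0$, and let $r+|\alpha|\le D$. By (10), the part of $\mathcal D^r\nabla\psi(z)$ of lowest order in $t$ is
$$t^r\sum_{l:\alpha_l>0}C_l\,\frac{z^\alpha}{z_l}\,u_l,\qquad C_l\ne0 .$$
These parts are linearly independent for distinct pairs $(r,\alpha)$. There are $\dim\mathcal P$ pairs with $r=0$, and $\binom{D+m-1}{m+1}$ pairs with $r\ge1$ and $\alpha_1\ge1$. This proves (11). $\square$

Let $s_n$ be the least $s$ for which the honest run determines $W$ in $\mathcal F_s$, with $s_n=\infty$ if there is none. The following result answers question (ii).

**Corollary 5.1.** *Let $q=1$ and fix $H$. For generic $(W,f)$ with $W$ entrywise positive and (8) satisfied, and for almost every $x(0)$, the following hold.*

*(a) If $m=1$, then $s_n=\inf\{s:N(s)\ge n-1\}$. If moreover $\mu=\mu_1$ is irrational and $\rho=\max\{\mu,1/\mu\}$, then*
$$N(s)=\sum_{j=1}^s\lfloor j/\rho\rfloor,\qquad s_n=\sqrt{2\rho n}+O_\rho(1).$$

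*(b) If $1,\mu_1,\dots,\mu_m$ are linearly independent over $\mathbb Q$, then $s_n=\Theta(n^{1/(m+1)})$, with constants depending on $m$ and $H$.*

*Proof.* Combine Lemma 3.3(b), Theorem 4.1(b) and Theorem 5.1. For irrational $\mu$, the number $N(s)$ counts the integer pairs $a\ge0$, $l\ge1$ with $a+l\rho<s$. Summing over $j=s-a$ gives the formula, and hence $N(s)=s^2/(2\rho)+O(s)$. For the lower bound in (b), use $N(s)\le s^{m+1}$. $\square$

For example, take $n=100$ and $\mu=\sqrt2$. Then $N(16)=88$ and $N(17)=100$. Sixteen Lipschitz derivatives leave the matrix undetermined, and seventeen determine it.

**Remark 5.1.** If $W$ is positive and $mN(s)\le n-3$, then (9) gives $\dim V_i^s\ge2$ for all $i<n$. There are then vectors $\delta_i\in V_i^s$, not all zero, with sum zero, and they give a doubly stochastic competitor. So for $m=1$, knowing the column sums can change the answer only when $N(s)=n-2$. We do not settle that case.

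## 6 Conclusion

For generic smooth strongly convex instances, the constant-size attack of [4] can be replaced by vanishing impulses that preserve convergence. We found the exact order below which no deviation determines the matrix in the usual smooth class. For harmonic stepsizes and positive weights, we also found how much smoothness makes deviation unnecessary: exactly for scalar objectives, and up to constants in higher dimension under rational independence.

These results concern exact infinite records. The competing instances are close to the true one, and we have not quantified how far away they can be. They also depend on the run, so the lower bound does not exclude a randomized attack that guesses correctly without the record determining the matrix. Such attacks, and observations of finite precision, remain to be studied.
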